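# Korpelevich's method and the complexity of variational inequality problems with a one-sided modulus of continuity in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search in the Iusem–Nasri version of Korpelevich's method uses only a one-sided bound on the variation of the operator along segments. We consider bounded operators which have a Minty solution and satisfy such a bound with a concave modulus $\omega$. In $L^p$, $1<p<\infty$, and in the worst case over bounded feasible sets, the number of evaluations needed to reach gap $\varepsilon$ is $(\varepsilon\,\omega^{-1}(\varepsilon))^{-\max\{2,p\}}$, up to a constant factor in $\varepsilon$. The lower bound holds for randomized methods on one fixed, fully known set. The upper bound is attained by the Iusem–Nasri method with suitable parameters (and, for $p\neq2$, a shorter first trial step). For monotone operators, the deterministic worst-case complexity is $\varepsilon^{-\max\{2,p\}}$, up to a power of $\log(1/\omega^{-1}(\varepsilon/4))$.

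**Keywords:** Bregman projection, Korpelevich's method, Minty solution, One-sided Lipschitz condition, Oracle complexity.

**AMS Classification:** 49J40, 65K15, 90C60.

## 1 Introduction

Let $B$ be a reflexive Banach space with dual $B^*$, and let $C\subset B$ be nonempty, closed, convex and bounded. Given $T:C\to B^*$, put

$$\operatorname{gap}(x)=\sup_{z\in C}\langle T(x),x-z\rangle\qquad(x\in C).$$

The variational inequality problem VIP$(T,C)$ asks for a point with zero gap. A point with gap at most $\varepsilon$ will be called an *$\varepsilon$-solution*. Following [10], we say that the problem has *property* **A** if it has a Minty solution, i.e., a point $x^*\in C$ with

$$\langle T(y),y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$

Korpelevich's method [14] was designed for monotone Lipschitz operators in $\mathbb R^n$. Konnov [13] and Iusem and Svaiter [11] removed the Lipschitz assumption by means of a line search. From the iterate $x$ they compute a projected step $p$, and look for a point $y\in[x,p]$ at which $\langle T(y),x-p\rangle$ is large enough. Then $x$ is projected onto the hyperplane through $y$ with normal $T(y)$, and back onto $C$. Iusem and Nasri [10] extended this scheme to Banach spaces. They proved that it solves the problem asymptotically when property **A** holds and $T$ is uniformly continuous on bounded sets.

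As far as complexity is concerned, this scheme looks wasteful. For a Lipschitz operator in a Hilbert space, its convergence proof yields $O(\varepsilon^{-4})$ iterations. Under property **A**, Dang and Lan [8] obtain $O(\varepsilon^{-2})$ with another extragradient method, and $O(\varepsilon^{-2/\nu})$ for $\nu$-Hölder operators. For monotone Lipschitz problems the order is $\varepsilon^{-1}$, in terms of the weak gap [15, 18]. More recent work covers hyperplane projection steps for monotone equations [22], $(L_0,L_1)$-Lipschitz operators [19], and dimension-dependent bounds under (1) [3].

All these faster rates rely on bounds for $\|T(x)-T(y)\|_*$. The search in [10, 11] never examines this norm. It succeeds as soon as

$$\langle T(x)-T(y),x-y\rangle\le\|x-y\|\,\omega(\|x-y\|)\quad\forall x,y\in C\tag{2}$$

for some modulus $\omega$. For linear $\omega$, this is the one-sided Lipschitz condition from the theory of differential equations [9]. It puts no restriction on skew-symmetric terms, and it does not imply continuity. We therefore ask: *on the bounded operators satisfying (1) and (2), can any method do better than the one in [10]?*

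We show that in $L^p$, in the worst case over $C$, the answer is no. Let $q=\max\{2,p\}$, let $C$ have diameter at most $1$, and let $\|T\|_*\le M$ on $C$. The optimal number of evaluations of $T$ is

$$\Phi(\varepsilon)=\left(\frac{M}{\varepsilon\,\omega^{-1}(\varepsilon)}\right)^{q},\tag{3}$$

up to a constant factor in $\varepsilon$, even for randomized methods (Theorem 4.7). In Hilbert spaces the method of [10] attains this bound with a suitable stepsize. For other values of $p$ it does so when its search starts from a smaller step. For instance, when $p=2$ and $\omega(t)=Lt$, the order $M^2L^2\varepsilon^{-4}$ cannot be improved.

Monotonicity reduces the dependence on $1/\omega^{-1}$ from polynomial to polylogarithmic. The factor $(M/\varepsilon)^q$ remains necessary for deterministic methods, even for affine operators (Theorem 5.4).

The upper bound in (3) is a quantitative form of the argument in [10], so the main contribution lies in the lower bounds. They use tridiagonal chains, as in [16, 18], made insensitive to small coordinates, as in [6, 20]. We add two ingredients. The first is a feasible set modeled on a tree, in the spirit of [12], on which chains with very large Lipschitz constants stay bounded. The second is a nonvanishing field, obtained from [4], which keeps the gap large until half of the chain has been discovered. We claim no lower bound for particular sets such as balls.

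The paper is organized as follows. Section 2 fixes the problem classes and collects known facts, and Section 3 states the method. Section 4 contains the matching bounds under property **A**. Section 5 treats monotone operators, and Section 6 applies the results to Nash equilibrium problems.

## 2 Preliminaries

From now on $C$ has diameter at most $1$, which can be achieved by scaling. A *modulus* is a concave, continuous and strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies

$$\min\{1,s/t\}\,\omega(t)\le\omega(s)\le\max\{1,s/t\}\,\omega(t)\quad\forall s\ge0,\ t>0.\tag{4}$$

**Definition 2.1.** *Given $M>0$ and a modulus $\omega$, consider the operators $T:C\to B^*$ which satisfy (2) and $\|T(x)\|_*\le M$ for all $x\in C$.*

*i) $\mathcal A(C,M,\omega)$ consists of those which have property* **A**.

*ii) $\mathcal M(C,M,\omega)$ consists of those which are monotone on $C$.*

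We put $\varepsilon_0=\min\{M,\omega(1)\}$. For $0<\varepsilon\le\varepsilon_0$ we have $\omega^{-1}(\varepsilon)\le1$ and $\Phi(\varepsilon)\ge1$.

**Example 2.2.** Any nonincreasing $T:[0,1]\to[0,M]$, continuous or not, belongs to $\mathcal A([0,1],M,\omega)$ for every $\omega$, with $x^*=0$.

**Lemma 2.3.** *Assume (2). If $x,z\in C$, $\alpha\in(0,1]$ and $y=x+\alpha(z-x)$, then*

$$\langle T(x),x-z\rangle\le\langle T(y),x-z\rangle+\omega(\alpha).$$

*In particular, every Minty solution solves* VIP$(T,C)$.

*Proof.* Divide (2) by $\alpha$ and use $\|x-z\|\le1$. If $x$ satisfies (1), then $\langle T(y),x-z\rangle\le0$, and we let $\alpha\to0$. □

**Definition 2.4.** *A deterministic method with $k$ evaluations produces $x^1,\dots,x^{k+1}\in C$, where $x^j$ is an arbitrary function of $T(x^1),\dots,T(x^{j-1})$. Its output is $x^{k+1}$. A randomized method is a deterministic method drawn at random, independently of $T$.*

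Thus a method may use $C$, $M$, $\omega$ and $\varepsilon$ freely. In particular, projections onto $C$ cost nothing.

For a convex and Fréchet differentiable $g:B\to\mathbb R$, let $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$. Fix $q\in[2,\infty)$. The upper bounds use the first two conditions below, and the lower bounds use the third.

**G1:** $g'$ is bounded on bounded sets.

**G2:** There is $\kappa>0$ such that $D_g(x,y)\ge\kappa\|x-y\|^q$ for all $x,y\in B$.

**G3:** $B$ has a complemented subspace isomorphic to $\ell_q$.

**Proposition 2.5.** *Conditions* G1–G3 *hold with $g=\frac1q\|\cdot\|^q$ when $B=L^p[0,1]$, $1<p<\infty$ and $q=\max\{2,p\}$. They also hold in every infinite dimensional Hilbert space, with $q=2$.*

*Proof.* G1 is clear. See [21] for G2, and Section 6.4 of [1] for G3. □

Under G2, $g'$ is bijective, and $D_g(\cdot,x)$ has a unique minimizer $\Pi^g_E(x)$ on each nonempty closed convex set $E$. Under G1, $D_g$ is bounded on bounded sets. We fix $\Theta>0$ such that $D_g\le\Theta$ on $C\times C$.

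**Proposition 2.6.** *Assume* G2. *For $x\in B$ and $\xi\in B^*$, the point $p=\Pi_E^g\big((g')^{-1}[g'(x)-\xi]\big)$ minimizes $\langle\xi,\cdot\rangle+D_g(\cdot,x)$ on $E$, and*

$$\langle\xi,p-z\rangle\le D_g(z,x)-D_g(z,p)-D_g(p,x)\quad\forall z\in E.\tag{5}$$

*Proof.* The two objective functions differ by a constant. Inequality (5) is the optimality condition $\langle\xi+g'(p)-g'(x),z-p\rangle\ge0$, written in terms of $D_g$ (see [5]). □

**Proposition 2.7.** *In every infinite dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

*Proof.* See [4]. □

## 3 Statement of the algorithm

The parameters are $\delta\in(0,1)$, $\beta>0$ and an integer $\ell_0\ge0$. For $\ell_0=0$ we obtain the method of [10] with constant $\beta_k=\beta$, stopped at the first $\varepsilon$-solution.

**1. Initialization.** Choose $x^0\in C$.

**2. Iterative step.** If $\operatorname{gap}(x^k)\le\varepsilon$, stop. Otherwise compute

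$$p^k=\Pi_C^g\big((g')^{-1}[g'(x^k)-\beta T(x^k)]\big).\tag{6}$$

Let $\alpha_k$ be the first of the numbers $2^{-\ell_0},2^{-\ell_0-1},\dots$ for which $y^k=x^k+\alpha_k(p^k-x^k)$ satisfies

$$\langle T(y^k),x^k-p^k\rangle\ge\frac\delta\beta D_g(p^k,x^k).\tag{7}$$

With $H_k=\{y\in B:\langle T(y^k),y-y^k\rangle=0\}$, set

$$w^k=\Pi^g_{H_k}(x^k),\qquad x^{k+1}=\Pi_C^g(w^k).\tag{8}$$

## 4 Complexity analysis

We begin with the upper bound.

**Proposition 4.1.** *Assume* G1 *and* G2. *Let $T\in\mathcal A(C,M,\omega)$, $0<\varepsilon\le\varepsilon_0$ and $\tau=\omega^{-1}(\varepsilon/4)$. Suppose that either*

*i) $\beta\ge2\Theta/\varepsilon$ and $\ell_0=\lceil\log_2(1/\tau)\rceil$, or*

*ii) $B$ is a Hilbert space, $g=\frac12\|\cdot\|^2$, $\beta=\tau/\varepsilon$ and $\ell_0=0$.*

*Then the first trial step is always accepted, and Algorithm* (6)–(8) *stops after at most $2^q(\Theta/\kappa)\,\Phi(\varepsilon/4)$ iterations.*

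*Proof.* Suppose that $\operatorname{gap}(x^k)>\varepsilon$, and write $x=x^k$, $p=p^k$. By Proposition 2.6,

$$\Delta:=\langle T(x),x-p\rangle-\frac1\beta D_g(p,x)=\max_{z\in C}\Big\{\langle T(x),x-z\rangle-\frac1\beta D_g(z,x)\Big\}.\tag{9}$$

In case (i), (9) gives $\Delta\ge\varepsilon/2$. The first trial step lies in $(\tau/2,\tau]$. By Lemma 2.3, the corresponding point $y$ satisfies

$$\langle T(y),x-p\rangle\ge\frac1\beta D_g(p,x)+\Delta-\omega(\tau)\ge\frac1\beta D_g(p,x)+\frac\varepsilon4 .$$

In case (ii), put $s=\|x-p\|$. Testing (9) at the points $x+\tau(z-x)$, $z\in C$, gives $\Delta\ge\tau\varepsilon-\tau^2/(2\beta)=\tau\varepsilon/2$. Inequality (5) with $z=x$ gives $\Delta\ge s^2/(2\beta)$. Hence, by (4),

$$s\,\omega(s)\le\max\{\tau\varepsilon/4,\ s^2/(4\beta)\}\le\Delta/2.$$

The first trial point is $p$, and (2) yields

$$\langle T(p),x-p\rangle\ge\frac1\beta D_g(p,x)+\frac\Delta2\ge\frac1\beta D_g(p,x)+\frac{\tau\varepsilon}4 .$$

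In both cases (7) holds at the first trial, and $\langle T(y^k),x^k-y^k\rangle\ge\varepsilon\tau/8$. Since $w^k\in H_k$ and $\|T(y^k)\|_*\le M$, it follows that $\|x^k-w^k\|\ge\varepsilon\tau/(8M)$.

The halfspace $\{y:\langle T(y^k),y-y^k\rangle\le0\}$ contains the Minty solution $x^*$ but not $x^k$. The projection of $x^k$ onto it lies on its boundary, and so equals $w^k$. Applying (5) with $\xi=0$, first to this halfspace and then to $C$, we obtain

$$D_g(x^*,x^k)-D_g(x^*,x^{k+1})\ge D_g(w^k,x^k)\ge\kappa\Big(\frac{\varepsilon\tau}{8M}\Big)^q=\frac{\kappa}{2^q\,\Phi(\varepsilon/4)}.$$

Summing over $k$ and using $D_g(x^*,x^0)\le\Theta$ completes the proof. □

For $\omega(t)=Lt$, choice (ii) is $\beta=1/(4L)$, which does not depend on $\varepsilon$.

Next we construct the feasible set for the lower bounds. For $a\in\mathbb R^n$ put

$$\operatorname{Var}(a)=|a_1|+\sum_{i=1}^{n-1}|a_{i+1}-a_i|,\qquad\|a\|_\circ=\Big(\frac1n\sum_{i=1}^na_i^2\Big)^{1/2},$$

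and let $\mathbf 1=(1,\dots,1)$. Let $\Gamma$ be the countable set of *nodes* $(n;\sigma_1,\dots,\sigma_i)$, where $n\ge2$, $1\le i\le n$ and $\sigma_1,\dots,\sigma_i\in\mathbb N$. For a *branch* $\sigma\in\mathbb N^n$, write $\sigma|i=(n;\sigma_1,\dots,\sigma_i)$ and $h=n^{-1/q}$. Define

$$a^\sigma(v)=\frac1h\big(v(\sigma|1),\dots,v(\sigma|n)\big)\qquad(v\in\ell_q(\Gamma)).$$

Since $q\ge2$, the power mean inequality gives

$$\|a^\sigma(v)\|_\circ\le\|v\|.\tag{10}$$

Let $Z$ be the $\ell_q$-sum of $\ell_q$ and $\ell_q(\Gamma)$, which is isometric to $\ell_q$. Define the bounded closed convex sets

$$W=\{v\in\ell_q(\Gamma):\|v\|\le1,\ \operatorname{Var}(a^\sigma(v))\le2\text{ for every branch }\sigma\},$$

$$C_0=\{(u,v)\in Z:\|u\|\le2,\ v\in W\}.$$

We apply Definitions 2.1 and 2.4 to $C_0$ as it stands, and normalize its diameter in Theorem 4.7.

Let $v^\sigma$ equal $h$ at $\sigma|1,\dots,\sigma|n$ and $0$ elsewhere. Then $\|v^\sigma\|=1$ and $a^\sigma(v^\sigma)=\mathbf 1$. For any other branch $\sigma'$, the vector $a^{\sigma'}(v^\sigma)$ is a possibly empty string of ones followed by zeros. Hence $v^\sigma\in W$.

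The following lemma supplies the first component of the hard operators.

**Lemma 4.2.** *There is a map $Y:\ell_q\to\ell_q^*$, Lipschitz with some constant $\lambda$, such that $\|Y(u)\|_*=1$ and $\langle Y(u),u\rangle\ge-1$ for all $u$.*

*Proof.* Take the retraction $R$ of Proposition 2.7, and extend it by $R(u)=u/\|u\|$ for $\|u\|\ge1$. The extension is Lipschitz. The duality map $J(u)=(|u_i|^{q-1}\operatorname{sign}u_i)_i$ is Lipschitz on the unit sphere, by the mean value theorem and Hölder's inequality, because $q\ge2$. Put $Y=J\circ R$, so that $\|Y(u)\|_*=1$. The required inequality is immediate if $\|u\|\le1$, and otherwise $\langle Y(u),u\rangle=\|u\|$. □

For the second component we modify the rotation $z^\perp=(z_2,-z_1)$ of the Euclidean plane, so that it vanishes near the origin. Here it matters that (2) is one-sided.

**Lemma 4.3.** *For $0<\zeta\le1/21$ there is a Lipschitz map $\rho:\mathbb R^2\to\mathbb R^2$ such that*

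*i) $\rho(z)=0$ if $\|z\|\le\zeta$, and $\rho(z)=z^\perp$ if $\|z\|\ge1$;*

*ii) $\|\rho(z)-z^\perp\|\le7\zeta$ for all $z$;*

*iii) $\langle\rho(z)-\rho(z'),z-z'\rangle\le7\zeta\|z-z'\|^2$ for all $z,z'$.*

*Proof.* We use two continuous piecewise affine functions on $[0,\infty)$. The function $\chi$ equals $0$ on $[0,2\zeta]$ and $1$ on $[3\zeta,\infty)$, and is affine in between. The function $\mu$ vanishes outside $[\zeta,1]$, has $\mu(3\zeta)=6\zeta$, and is affine on $[\zeta,3\zeta]$ and on $[3\zeta,1]$. With $r=\|z\|$, put $\rho(0)=0$ and

$$\rho(z)=\chi(r)z^\perp-\mu(r)\,z/r.$$

Item (i) is clear. Item (ii) follows from $(1-\chi(r))^2r^2+\mu(r)^2\le45\zeta^2$.

Suppose that $r\notin\{0,\zeta,2\zeta,3\zeta,1\}$, and write $d=d_1z/r+d_2z^\perp/r$. Then

$$\langle\rho'(z)d,d\rangle=r\chi'(r)d_1d_2-\mu'(r)d_1^2-\frac{\mu(r)}rd_2^2 .$$

For $2\zeta<r<3\zeta$, this is at most $3|d_1d_2|-3d_1^2-\frac32d_2^2\le0$. Elsewhere $\chi'=0$, $\mu\ge0$ and $-\mu'\le6\zeta/(1-3\zeta)\le7\zeta$. Integration along $[z',z]$ gives (iii). □

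**Lemma 4.4.** *Let $n\ge2$ and $\zeta=1/(120n^2)$. There is a Lipschitz map $Q:\mathbb R^n\to\mathbb R^n$ such that*

*i) $\|Q(a)\|_1\le7$ whenever $\operatorname{Var}(a)\le2$;*

*ii) $\langle Q(a)-Q(a'),a-a'\rangle\le3\|a-a'\|_\circ^2$ for all $a,a'$;*

*iii) $\langle Q(a),a-\mathbf 1\rangle\ge\frac12\|a-\mathbf 1\|_\circ^2$ for all $a$;*

*iv) if $1\le j\le n$ and $|a_i|\le\zeta/2$ for all $i\ge j$, then $Q(a)=Q(a_1,\dots,a_j,0,\dots,0)$, and $Q_i(a)=0$ for $i>j$.*

*Proof.* Let $s_i=1-i/n$ and $E_i(z)=z_1e_i+z_2e_{i+1}$, where $e_1,\dots,e_n$ is the canonical basis. Let $\psi$ be the odd continuous function which vanishes on $[0,\zeta]$, is affine on $[\zeta,2\zeta]$, and is the identity on $[2\zeta,\infty)$. Define

$$Q(a)=-e_1+\frac1n\sum_{i=1}^n\psi(a_i)e_i+\sum_{i=1}^{n-1}s_iE_i\big(\rho(a_i,a_{i+1})\big).$$

Item (iv) holds because, under its hypothesis, the terms with $i\ge j$ vanish in both sums. Since $\psi$ is $2$-Lipschitz, Lemma 4.3(iii) bounds the left side of (ii) by $(2+14n\zeta)\|a-a'\|^2_\circ$. This proves (ii).

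Let $\bar Q$ be the affine map obtained by replacing $\psi$ with the identity and $\rho(z)$ with $z^\perp$. By Lemma 4.3(ii),

$$\|Q(a)-\bar Q(a)\|_\infty\le15\zeta.\tag{11}$$

With the conventions $a_0=1$ and $a_{n+1}=0$, and recalling that $s_n=0$, we have

$$\bar Q_i(a)=s_i(a_{i+1}-a_i)+s_{i-1}(a_i-a_{i-1}).$$

Hence $\|\bar Q(a)\|_1\le2(1+\operatorname{Var}(a))$, which together with (11) gives (i).

The same formula shows that $\bar Q(\mathbf 1)=0$. The linear part of $\bar Q$ is $I/n$ plus a skew-symmetric matrix, so

$$\langle\bar Q(a),a-\mathbf 1\rangle=\|a-\mathbf 1\|^2_\circ.$$

Put $d=\|a-\mathbf 1\|_\infty$. If $d\le1/4$, all pairs $(a_i,a_{i+1})$ have norm at least $1$ and all $a_i$ exceed $2\zeta$, so that $Q(a)=\bar Q(a)$. If $d>1/4$, then (11) gives

$$|\langle Q(a)-\bar Q(a),a-\mathbf 1\rangle|\le15n\zeta d\le60n\zeta d^2\le60n^2\zeta\|a-\mathbf 1\|_\circ^2=\tfrac12\|a-\mathbf 1\|^2_\circ .$$

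In either case (iii) follows. □

We now define the hard operators. Fix $0<\varepsilon\le\varepsilon_0$, and put

$$\tau=\omega^{-1}(\varepsilon),\qquad k=\lceil\Phi(\varepsilon)\rceil,\qquad n=2k,\qquad c=\frac1{\lambda+113}.$$

Since $\Phi(\varepsilon)\le n\le4\Phi(\varepsilon)$ and $q\ge2$, the number $h=n^{-1/q}$ satisfies

$$\varepsilon\tau/2\le Mh\le\varepsilon\tau.\tag{12}$$

For $\sigma\in\mathbb N^n$, let $e^*_{\sigma|i}$ be the coordinate functional at $\sigma|i$, and set

$$G^\sigma(v)=\sum_{i=1}^nQ_i(a^\sigma(v))\,e^*_{\sigma|i},\qquad\varphi^\sigma(v)=\min\{1,\,4\|a^\sigma(v)-\mathbf 1\|^2_\circ\},$$

$$T^\sigma(u,v)=c\,\big(\varepsilon\varphi^\sigma(v)\,Y(u/\tau),\ 16M\,G^\sigma(v)\big).\tag{13}$$

Note that $\langle G^\sigma(v),v'\rangle=h\langle Q(a^\sigma(v)),a^\sigma(v')\rangle$.

**Proposition 4.5.** *Each $T^\sigma$ is Lipschitz continuous on $Z$ and belongs to $\mathcal A(C_0,M,\omega)$.*

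*Proof.* By (10), $\varphi^\sigma$ is $4$-Lipschitz. The Lipschitz continuity of $T^\sigma$ follows. On $C_0$, Lemma 4.4(i) gives $\|T^\sigma\|_*\le c(\varepsilon+112M)\le M$.

To check (2), take $x=(u,v)$ and $x'=(u',v')$ in $C_0$, and let $s=\|x-x'\|$. As $\tau\le1$,

$$\|\varphi^\sigma(v)Y(u/\tau)-\varphi^\sigma(v')Y(u'/\tau)\|_*\le\min\{2,\ 4s+\lambda s/\tau\}\le(\lambda+4)\min\{1,s/\tau\}.$$

By Lemma 4.4(ii), (10), (12) and $\|v-v'\|\le\min\{2,s\}$,

$$16M\langle G^\sigma(v)-G^\sigma(v'),v-v'\rangle\le48\varepsilon\tau\|v-v'\|^2\le96\,\varepsilon s\min\{1,s/\tau\}.$$

Therefore $\langle T^\sigma(x)-T^\sigma(x'),x-x'\rangle\le\varepsilon s\min\{1,s/\tau\}$, which is at most $s\,\omega(s)$ by (4).

Finally, let $x^*=(0,v^\sigma)\in C_0$. Lemma 4.2 gives $\langle Y(u/\tau),u\rangle\ge-\tau$, and Lemma 4.4(iii) gives $\langle G^\sigma(v),v-v^\sigma\rangle\ge h\varphi^\sigma(v)/8$. By (12),

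$$\langle T^\sigma(x),x-x^*\rangle\ge c\,\varphi^\sigma(v)\,(2Mh-\varepsilon\tau)\ge0.$$

Thus property **A** holds. □

**Proposition 4.6.** *For every randomized method on $C_0$ with $k$ evaluations there is $\sigma\in\mathbb N^n$ such that, on $T^\sigma$, the output has gap at least $c\varepsilon$ with probability at least $3/4$.*

*Proof.* Call a node *heavy* for $v\in W$ if $|v|$ exceeds $\zeta h/2$ there, with $\zeta$ as in Lemma 4.4. Since $\|v\|\le1$, there are at most $m_0=(2/(\zeta h))^q$ heavy nodes. Take an integer $m\ge4(k+1)m_0$, and draw $\sigma$ uniformly from $\{1,\dots,m\}^n$. By averaging, it suffices to prove that each deterministic method has an output with gap at least $c\varepsilon$, with probability at least $3/4$ over $\sigma$.

Run the method with modified answers. Its $j$-th query $x^j=(u^j,v^j)$ is answered by (13), with $\varphi^\sigma(v^j)$ replaced by $1$ and $G^\sigma(v^j)$ replaced by

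$$\sum_{i=1}^jQ_i(a_1,\dots,a_j,0,\dots,0)\,e^*_{\sigma|i},\qquad a=a^\sigma(v^j).$$

This answer depends only on $x^j$ and $\sigma_1,\dots,\sigma_j$. By induction, $x^j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, for $1\le j\le k+1$.

Let $\mathcal E_j$ be the event that $\sigma|j$, or some node extending it, is heavy for $v^j$. Given $\sigma_1,\dots,\sigma_{j-1}$, at most $m_0$ values of $\sigma_j$ produce $\mathcal E_j$. So with probability at least $3/4$, none of $\mathcal E_1,\dots,\mathcal E_{k+1}$ occurs. Assume this from now on.

Then $|a_i^\sigma(v^j)|\le\zeta/2$ for all $i\ge j$. In particular this holds for the last $n/2$ indices, so that

$$\|a^\sigma(v^j)-\mathbf 1\|^2_\circ\ge\tfrac12(1-\zeta/2)^2\ge\tfrac14,$$

and $\varphi^\sigma(v^j)=1$. Together with Lemma 4.4(iv), this shows that every modified answer equals $T^\sigma(x^j)$. The modified run is therefore the true run, and its output $(u,v)$ has $\varphi^\sigma(v)=1$. Testing the gap at the points $(u',v)$ with $\|u'\|\le2$, we get

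$$\operatorname{gap}(u,v)\ge c\varepsilon\big(\langle Y(u/\tau),u\rangle+2\big)\ge c\varepsilon(2-\tau)\ge c\varepsilon.\qquad\square$$

We are ready for the main result. Let $\mathcal N_C(\varepsilon)$ be the least number of evaluations with which some randomized method finds an $\varepsilon$-solution, with probability at least $1/2$, for every $T\in\mathcal A(C,M,\omega)$.

**Theorem 4.7.** *Assume* G1–G3; *for instance, let $B=L^p[0,1]$ with $1<p<\infty$ and $q=\max\{2,p\}$. The constants $\Lambda\ge1$ below are independent of $M$, $\omega$ and $\varepsilon$.*

*i) For every closed convex $C$ of diameter at most $1$ there is $\Lambda$ such that*

$$\mathcal N_C(\varepsilon)\le\Phi(\varepsilon/\Lambda)\qquad(0<\varepsilon\le\varepsilon_0).$$

*This bound is achieved by Algorithm* (6)–(8), *with the parameters of Proposition 4.1.*

*ii) There are a closed convex $C\subset B$ of diameter at most $1$ and a constant $\Lambda$ such that, for all $M$ and all moduli $\omega$,*

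$$\mathcal N_C(\varepsilon)\ge\Phi(\Lambda\varepsilon)\qquad(0<\varepsilon\le\varepsilon_0/\Lambda).$$

*This remains true if the operators are required to be Lipschitz continuous, with no prescribed constant.*

*Proof.* i) By Proposition 4.1, the algorithm uses at most $1+2^{q+1}(\Theta/\kappa)\Phi(\varepsilon/4)$ evaluations. We have $\Phi(\varepsilon/4)\ge1$, and $\Phi(\varepsilon/\Lambda)\ge(\Lambda/4)^q\Phi(\varepsilon/4)$ for $\Lambda\ge4$. So any large enough $\Lambda$ works.

ii) By G3, there are bounded linear maps $A:Z\to B$ and $P:B\to Z$ with $PA=I$. Rescale them so that the closed convex set $C=A(C_0)$ has diameter at most $1$. Then $\|P\|\ge1$. To an operator $T_0$ on $Z$ we associate

$$T=\|P\|^{-2}\,P^*\circ T_0\circ P.\tag{14}$$

If $T_0\in\mathcal A(C_0,M,\omega)$, then $T\in\mathcal A(C,M,\omega)$, because $\omega(\|P\|s)\le\|P\|\omega(s)$. The gap of $T$ at $Ax$ is $\|P\|^{-2}$ times the gap of $T_0$ at $x$. Each evaluation of $T$ is simulated by one evaluation of $T_0$. Now apply Propositions 4.5 and 4.6 with $\Lambda\varepsilon$ in place of $\varepsilon$, where $\Lambda=2\|P\|^2/c$. □

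For $\omega(t)=Lt^\nu$ with $0<\nu\le1$, the complexity on the set in (ii) thus has the exact order $\big(ML^{1/\nu}\varepsilon^{-1-1/\nu}\big)^q$. Observe also that the hard operators are uniformly continuous, so they satisfy the assumptions on $T$ in Corollary 4.7 of [10].

## 5 The monotone case

We first recall the standard estimate for mirror descent [16].

**Lemma 5.1.** *Assume* G1 *and* G2. *There is $K\ge1$ with the following property. Let $E\neq\emptyset$ be a closed convex subset of a ball of radius $d$, let $m\ge1$, and let $M'>0$. One can choose $y^1,\dots,y^m\in E$, with $y^i$ depending only on $\xi^1,\dots,\xi^{i-1}$, so that whenever all $\|\xi^i\|_*\le M'$,*

$$\frac1m\sum_{i=1}^m\langle\xi^i,y^i-z\rangle\le KM'd\,m^{-1/q}\quad\forall z\in E.$$

*Proof.* After translation and scaling, $E$ lies in the unit ball, where $D_g$ is bounded by some $\Theta_1$. Take $y^{i+1}=\Pi_E^g((g')^{-1}[g'(y^i)-\gamma\xi^i])$, where $\gamma M'=m^{-(q-1)/q}$. By (5) and G2,

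$$\gamma\langle\xi^i,y^i-z\rangle\le D_g(z,y^i)-D_g(z,y^{i+1})+\sup_{s\ge0}(\gamma M's-\kappa s^q).$$

The supremum is at most $\kappa^{-1/(q-1)}/m$. Summation gives the claim with $K=1+\Theta_1+\kappa^{-1/(q-1)}$. □

The next proof is a variant of recursive regularization [2, 7], in which the norm replaces its square.

**Proposition 5.2.** *Assume* G1 *and* G2. *Let $0<\varepsilon\le\varepsilon_0$, $\tau=\omega^{-1}(\varepsilon/4)$ and $r=\lceil\log_2(1/\tau)\rceil$. Some deterministic method finds an $\varepsilon$-solution for every $T\in\mathcal M(C,M,\omega)$ with $O\big((M/\varepsilon)^qr^{q+1}\big)$ evaluations.*

*Proof.* Call $x\in C$ an *$(a,b)$-point* if

$$\langle T(z),x-z\rangle\le a\|x-z\|+b\quad\forall z\in C.$$

Apply Lemma 5.1 with $E=C$, $\xi^i=T(y^i)$ and $m=\lceil(4KM/\varepsilon)^q\rceil$. By monotonicity, the average of the $y^i$ is a $(0,\varepsilon/4)$-point.

Let $\eta=\varepsilon/(4r)$. We claim that from an $(a,b)$-point $x$, with $b>0$ and $0\le a\le M-\eta$, one obtains an $(a+2\eta,b/2)$-point with $m=\lceil(24KM/\eta)^q\rceil$ evaluations.

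Put $a'=a+\eta$, $d=6b/\eta$ and $E=\{z\in C:\|z-x\|\le d\}$. Apply Lemma 5.1 with $M'=2M$ and $\xi^i=T(y^i)+a'\nu^i$, where $\nu^i$ is a subgradient of $\|\cdot-x\|$ at $y^i$. Let $x'$ be the average of the $y^i$, and consider the affine function

$$\Psi(z)=\frac1m\sum_{i=1}^m\langle T(y^i),y^i-z\rangle.$$

The lemma and the convexity of the norm give

$$\Psi(z)+a'\|x'-x\|-a'\|z-x\|\le b/2\quad\forall z\in E,\tag{15}$$

while monotonicity gives

$$\Psi(z)\ge\langle T(z),x'-z\rangle\quad\forall z\in C.\tag{16}$$

For $z=(x+x')/2$, the right side of (16) equals $-\langle T(z),x-z\rangle$, which is at least $-a\|x'-x\|/2-b$. Substituting in (15), we get $\|x'-x\|\le3b/\eta=d/2$.

Hence every $z\in C$ with $\|z-x'\|\le d/2$ lies in $E$, and (15) yields $\Psi(z)\le a'\|z-x'\|+b/2$. For any other $z\in C$, put $t=d/(2\|z-x'\|)<1$. Since $\Psi(x')\ge0$ by (16),

$$t\Psi(z)\le\Psi(x'+t(z-x'))\le a'd/2+b/2,$$

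that is, $\Psi(z)\le(a'+\eta/6)\|z-x'\|$. In view of (16), the claim is proved.

Applying the claim $r$ times produces an $(\varepsilon/2,\varepsilon\tau/4)$-point $x$. For $z\in C$ and $y=x+\tau(z-x)$, Lemma 2.3 gives

$$\langle T(x),x-z\rangle\le\frac1\tau\langle T(y),x-y\rangle+\frac\varepsilon4\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon.\qquad\square$$

The order $(M/\varepsilon)^q$ is that of nonsmooth convex minimization [16]. On $C_0$ it is already forced by affine operators.

**Proposition 5.3.** *For every deterministic method on $C_0$ with $k\ge1$ evaluations there is a continuous affine $T_0:Z\to Z^*$ with the following properties: it is bounded by $M$ on $C_0$, it satisfies $\langle T_0(x)-T_0(y),x-y\rangle=0$ for all $x,y$, and the output has gap at least $M(k+1)^{-1/q}/18$.*

*Proof.* Let $n=k+1$ and $h=n^{-1/q}$. For $a\in\mathbb R^n$ put $S_i(a)=a_{i+1}-a_{i-1}$, with $a_0=1$ and $a_{n+1}=0$. The linear part of $S$ is skew-symmetric, and direct computation gives

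$$\|S(a)\|_1\le1+3\operatorname{Var}(a),\qquad\langle S(a),a-\mathbf 1\rangle=1-a_n.\tag{17}$$

We will choose a branch $\sigma\in\mathbb N^n$ and functionals $f_i$ with $\|f_i-e^*_{\sigma|i}\|_*\le h/(10n)$. Given these, define

$$a(v)=\frac1h(f_i(v))_{i=1}^n,\qquad G(v)=\sum_{i=1}^nS_i(a(v))f_i,\qquad T_0(u,v)=\Big(0,\frac M9G(v)\Big).$$

For $v\in W$ we have $\|a(v)-a^\sigma(v)\|_\infty\le1/(10n)$. Thus $\operatorname{Var}(a(v))\le11/5$, $\|S(a(v))\|_1\le8$ and $\|G(v)\|_*\le9$. So $T_0$ has the first two properties.

The choices are made as the method runs. Suppose that it has produced $(u^1,v^1),\dots,(u^j,v^j)$, where $j\le n$. As $\sigma_j\to\infty$, the restriction of $e^*_{\sigma|j}$ to the finite dimensional span of $v^1,\dots,v^j$ tends to zero in norm. Choose $\sigma_j$ so that this norm is at most $h/(10n)$. Subtracting from $e^*_{\sigma|j}$ a Hahn–Banach extension of the restriction, we obtain an admissible $f_j$ which vanishes at $v^1,\dots,v^j$.

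All later $f_i$ also vanish at $v^j$, so $a_i(v^j)=0$ for $i\ge j$. Consequently $G(v^j)$ is determined by $f_1,\dots,f_j$, and the $j$-th answer can be given consistently with the final operator.

The output $(u,v)=(u^n,v^n)$ has $a_n(v)=0$. By (17),

$$\langle G(v),v-v^\sigma\rangle=h\langle S(a(v)),a(v)-a(v^\sigma)\rangle\ge h\Big(1-\frac8{10n}\Big)\ge\frac h2 .$$

Testing the gap at $(u,v^\sigma)$ completes the proof. □

**Theorem 5.4.** *Assume* G1–G3, *and let $C$ be the set of Theorem 4.7(ii). There is $\Lambda\ge1$ such that, for all $M$, all moduli $\omega$ and $0<\varepsilon\le\varepsilon_0/\Lambda$, the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every $T\in\mathcal M(C,M,\omega)$ lies between*

$$\frac1\Lambda\Big(\frac M\varepsilon\Big)^q\qquad\text{and}\qquad\Lambda\Big(\frac M\varepsilon\Big)^q\log^{q+1}\frac1{\omega^{-1}(\varepsilon/4)}.$$

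*The lower bound holds already for affine operators with skew-symmetric linear part.*

*Proof.* The upper bound is Proposition 5.2, since $\omega^{-1}(\varepsilon/4)\le1/4$ by (4). For the lower bound, transfer the operators of Proposition 5.3 to $B$ by (14). They satisfy (2) for every $\omega$. □

## 6 Applications

In [10] the method is applied to games whose partial gradients are uniformly continuous in all variables jointly. We consider games on product sets in which a quantitative bound is known only for each player's own variable, and only at feasible points.

Let $B=B_1\times\dots\times B_N$, normed so that $\|x^i\|\le\|x\|$ for all $i$. Let $X=X_1\times\dots\times X_N$ be closed and convex, with diameter at most $1$. Player $i$ chooses $x^i\in X_i$ to minimize a continuously differentiable cost $\theta_i(x^i,x^{-i})$, which is convex in $x^i$. Put $F_i=\nabla_{x^i}\theta_i$ and $F=(F_1,\dots,F_N)$. We call $x\in X$ an *$\varepsilon$-equilibrium* if

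$$\sum_{i=1}^N\Big(\theta_i(x)-\inf_{z\in X_i}\theta_i(z,x^{-i})\Big)\le\varepsilon.\tag{18}$$

By convexity, every $\varepsilon$-solution of VIP$(F,X)$ is an $\varepsilon$-equilibrium. The next argument is familiar in the case where $F$ is a gradient (see Lemma 1 of [17]).

**Proposition 6.1.** *Suppose that $F$ is monotone on $X$, and that $F_i(\cdot,x^{-i})$ is $L_i$-Lipschitz on $X_i$ for all $x\in X$ and all $i$, where $L_i>0$. Then $F$ satisfies (2) on $X$ with $\omega(t)=Lt$, where $L=(\sum_i\sqrt{L_i})^2$.*

*Proof.* Fix $x,y\in X$ and let $d=y-x$. For $t\in[0,1]^N$ put

$$f_i(t)=\langle F_i(x^1+t_1d^1,\dots,x^N+t_Nd^N),d^i\rangle.$$

The map $f$ is continuous and monotone, and $f_i$ is $L_i\|d\|^2$-Lipschitz in $t_i$. Its mollifications have the same properties on slightly smaller cubes. The symmetric parts of their Jacobians are therefore positive semidefinite, with diagonal entries at most $L_i\|d\|^2$. Hence the $(i,j)$ entries are at most $\sqrt{L_iL_j}\,\|d\|^2$. Integrating along the diagonal of the cube and passing to the limit, we obtain

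$$\langle F(y)-F(x),d\rangle=\langle f(\mathbf 1)-f(0),\mathbf 1\rangle\le L\|d\|^2.\qquad\square$$

**Corollary 6.2.** *i) Assume* G1, G2, *the hypotheses of Proposition 6.1, and $\|F\|_*\le M$ on $X$. For $0<\varepsilon\le\min\{M,L\}$, an $\varepsilon$-equilibrium can be found with $O\big((M/\varepsilon)^q\log^{q+1}(4L/\varepsilon)\big)$ evaluations of $F$.*

*ii) Consider two-player zero-sum games in which both strategy sets are the set $C$ of Theorem 5.4, the costs are affine in each strategy, and the partial gradients are bounded by $M$ on $C\times C$. As $\varepsilon\to0$, every deterministic method needs $\Omega\big((M/\varepsilon)^q\big)$ evaluations of $F$, in the worst case, to find an $\varepsilon$-equilibrium.*

*Proof.* Item (i) follows from Propositions 5.2 and 6.1.

For (ii), take an affine operator $T$ as in Theorem 5.4, and define

$$\theta_1(x,y)=-\theta_2(x,y)=\langle T(y),x-y\rangle=\langle T(x),x-y\rangle.$$

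These costs are affine in each variable. We have $F(x,y)=(T(y),T(x))$, and the left side of (18) equals $\operatorname{gap}(x)+\operatorname{gap}(y)$. A method which finds an $\varepsilon$-equilibrium with $k$ evaluations of $F$ thus finds an $\varepsilon$-solution of VIP$(T,C)$ with $2k$ evaluations of $T$. The result follows from Theorem 5.4. □
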